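# ASYMPTOTICALLY MINIMAX STATIONARY POLICIES FOR THE ONE-ARMED BANDIT

Claude

*Autonomous unpublished manuscript*

This paper concerns allocation rules for the one-armed Bernoulli bandit which remember only the difference between the numbers of successes and failures, and which do not know the horizon $T$. When the known probability is $\frac12$, we find the smallest possible growth of their maximum loss, with its exact constant, and a policy which attains it. The order is $T^\gamma$, where $\gamma=(\sqrt5-1)/2$. We also determine the exact asymptotic exchange between the losses on the two sides of $\frac12$, and show that one more bit of memory reduces the order to $T^{1/2}$. For monotone rules, the minimax result extends to every known probability in $(0,1)$.

## 1. Introduction

**1.1. Stationary policies.** Two treatments have success probabilities $p_1$, unknown, and $p_2$, known. Until Section 5 we take $p_2=\frac12$. If $N(T)$ of the first $T$ trials use $p_1$, the *expected successes lost* (e.s.l.) are

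$$L(p_1,T)=\begin{cases}(p_1-p_2)\,E\{T-N(T)\}, & p_1\ge p_2,\\ (p_2-p_1)\,E\{N(T)\}, & p_1\le p_2.\end{cases}$$

Let $M^+(T)$ and $M^-(T)$ be the suprema over $p_1\ge p_2$ and $p_1\le p_2$, and let $M(T)$ be the larger of the two. A rule is *asymptotically optimal* (a.o.) if, for every $p_1$, its proportion of successes converges almost surely to $\max(p_1,p_2)$.

Suppose that $r_1$ successes have been seen in $n_1$ trials with $p_1$. Following Bather (1985, Section 2.2), a *stationary policy* is a sequence $\{\phi_j\}$, where $\phi_j$ is the probability of using $p_1$ next when the score $2r_1-n_1$ equals $j$. The score is sufficient for deciding between $p_1=\alpha$ and $p_1=1-\alpha$, whatever the value of $\alpha$.

Bather proved that such a policy must randomise in order to be a.o. He also showed that every positive sequence with $\phi_j=1$ for $j\ge1$ is admissible within the class. This leaves a very wide choice, which he explored by computing four examples. Elsewhere in his paper, procedures are judged by the growth of $M(T)$, and we shall ask which stationary policy is best by that criterion.

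The policy must serve for all horizons. If $T$ were given, we could abandon $p_1$ at the score $-\lceil T^{1/2}\rceil$ and obtain $M(T)=O(T^{1/2})$.

**1.2. The main results.** Let $\{B_t\}$ be a standard Brownian motion. For $0<a\le1$, define

$$\kappa_a=\sup_{\xi>0}\ \xi\,E\min\Big\{1,\ \frac1a\int_0^\infty (B_t-\xi t)^{1/a-1}\,\mathbf 1(B_t>\xi t)\,dt\Big\}.\tag{1.1}$$

We write $\gamma=(\sqrt5-1)/2$ and $\kappa=\kappa_\gamma$. Thus $1/\gamma=1+\gamma$ and $\gamma^2=1-\gamma$.

*Policy* (A). Given $0<a<1$ and $c>0$, let $\phi_j=1$ for $j\ge0$ and

$$\phi_{-i}=\big[1+c\{i^{1/a}-(i-1)^{1/a}\}\big]^{-1},\qquad i\ge1.$$

THEOREM 1. *Let $p_2=\frac12$. Every stationary policy satisfies*

$$\limsup_{T\to\infty}M(T)/T^\gamma\ \ge\ \tfrac12\kappa^\gamma .$$

*Policy* (A), *with $a=\gamma$ and $c=1/\kappa$, satisfies $M(T)\le\frac12\kappa^\gamma T^\gamma+\frac12$ for every $T\ge1$.*

The constant $\frac12\kappa^\gamma$ lies between $0.16$ and $0.42$. The theorem describes one point on a curve which can be found exactly.

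THEOREM 2. *Let $p_2=\frac12$, $0<a<1$, $b=1/(1+a)$ and $0<A<\infty$. For any stationary policy,*

$$\limsup_{T\to\infty}\frac{2M^-(T)}{T^a}\le A\quad\textit{implies}\quad\liminf_{T\to\infty}\frac{2M^+(T)}{T^b}\ge\kappa_aA^{-b}.$$

*Policy* (A), *with $c=A^{-1/a}$, satisfies $2M^-(T)\le AT^a+1$ and $2M^+(T)\le\kappa_aA^{-b}T^b$ for every $T\ge1$.*

The lower bounds assume no monotonicity or regularity of $\{\phi_j\}$.

Here is a heuristic explanation of the exponents. When $p_1=0$, each negative score is visited once. To keep the loss down to $n$ at time $n^{1/a}$, the scores between $0$ and $-n$ must together delay the process by $n^{1/a}$. When $p_1=\frac12+1/n$, each of those scores is visited about $n$ times, and the policy cannot tell a return from a first visit. It then wastes $n^{1+1/a}$ trials at a cost of $1/n$ each. This gives the exponent $1/(1+a)$, which equals $a$ when $a=\gamma$.

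**1.3. Related work.** For unrestricted rules the minimax order is $T^{1/2}$: see Vogel (1960) for two arms, and Degenne and Perchet (2016) for an unknown horizon. Lattimore (2015) determined, up to constant factors, how the maximum losses relative to different arms can be exchanged at a given horizon. For two arms their product must be at least of order $T$, which corresponds to $b=1-a$ in place of our $b=1/(1+a)$.

Time-invariant rules with finitely many states were studied by Cover and Hellman (1970), whose criterion was the long-run proportion of correct choices. The gradient rule with a constant step is another time-invariant procedure. Baudry et al. (2025) and Lattimore (2026) show how its loss depends on the relation between the step and the unknown difference in means. These results do not determine the minimax loss of Bather's class, and we have not found an earlier treatment of that question.

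Our method represents a policy by a distribution of mass on a half-line, as in Krein's theory of strings: see Kac and Krein (1974) and Kotani and Watanabe (1982). Comparison of Laplace transforms under a pointwise ordering of the mass functions is classical, and Lemma 3 is a variant of it. For the exact constant we need more, since the constraint on $M^-$ controls only the integral of the mass function, and since the comparison must hold at a fixed horizon. This is provided by Lemma 4, which appears to be new.

Section 2 reduces the problem to a diffusion model, Section 3 contains the comparisons, and Section 4 proves Theorems 1 and 2. Section 5 deals with other values of $p_2$ and with the extra bit of memory.

## 2. Reduction to a diffusion model

**2.1. Notation.** We call $y=-j$ the *depth*. Suppose that $\phi_{-i}=0$ for some $i\ge0$. Then the process is absorbed with positive probability when $p_1=\frac34$, so $M^+(T)$ grows linearly and all our lower bounds are trivial. We may therefore assume that

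$$w_i=\phi_{-i}^{-1}-1,\qquad i\ge0,$$

is finite. It is the mean number of trials given to $p_2$ during one visit to depth $i$. The policy will be represented by the measure $G$ with mass $w_i$ at $i$.

For any locally finite measure $G$ on $[0,\infty)$, write

$$K_G(x)=\int(x-y)^+\,G(dy).$$

Given $0<a\le1$, let $G_c$ be the measure with $G_c[0,x]=cx^{1/a}$. Its density $g$ is non-decreasing, and the corresponding function $K_{G_c}$ is

$$K_c(x)=\frac{a}{1+a}\,c\,x^{1+1/a}.$$

**2.2. Losses on the two sides.** On the lower side, the single value $p_1=0$ supplies the constraint we need.

LEMMA 1. *When $p_1=0$, for all positive integers $n$ and $T$,*

$$K_G(n)\ge nT-\tfrac12n(n+1)-\sum_{t=0}^{T-1}EN(t).\tag{2.1}$$

*Hence, if $a<1$, $0<A<\infty$ and $\limsup EN(T)/T^a\le A$, then*

$$\liminf_{x\to\infty}K_G(x)/K_1(x)\ge A^{-1/a}.$$

*Proof.* Let $\tau_m$ be the time of the $m$th trial with $p_1$, so that $E\tau_m=\sum_{i<m}(1+w_i)$. Then

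$$\sum_{t=0}^{T-1}EN(t)=\sum_{m\ge1}E(T-\tau_m)^+\ge\sum_{m=1}^n(T-E\tau_m)=nT-\tfrac12n(n+1)-K_G(n).$$

For the second statement, take $T=\lfloor(n/A)^{1/a}\rfloor$. The sum in (2.1) is at most $\{A+o(1)\}T^{1+a}/(1+a)$, and $n^2=o(n^{1+1/a})$. Thus $K_G(n)\ge\{A^{-1/a}-o(1)\}K_1(n)$. Monotonicity of $K_G$ extends this to real arguments. ∎

Now let $\delta=p_1-p_2>0$. Generate the whole sequence of results for $p_1$ in advance. Let $S_n=r_1-np_2$ after $n$ of them, and let $y_n$ be the corresponding depth.

Let $Z$ be the total number of trials given to $p_2$ at depths $y_n\ge0$ along this sequence. A geometric variable with mean $w$ can be regarded as a Poisson variable with mean $we$, where $e$ is a standard exponential variable. Hence $Z$ is conditionally Poisson with mean

$$\Lambda=\sum_{n:\,y_n\ge0}w_{y_n}e_n,\tag{2.2}$$

where the $e_n$ are independent standard exponential variables.

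LEMMA 2. *For $\delta>0$,*

$$L(p_1,T)\ge\delta\{E\min(\Lambda,T)-T^{1/2}-(2\delta^2)^{-1}\}.$$

*If the policy always uses $p_1$ at positive scores, then $L(p_1,T)\le\delta\,E\min(\Lambda,T)$.*

*Proof.* In the second case $T-N(T)\le\min(Z,T)$, and Jensen's inequality gives the result.

In general, let $\eta$ be the last $n$ with $S_n\le0$. By Hoeffding's (1963) bound on the moment generating function, $\exp(-4\delta S_n+2\delta^2n)$ is a supermartingale. The maximal inequality gives

$$P(\eta\ge n)\le e^{-2\delta^2n},\qquad E\eta\le(2\delta^2)^{-1}.\tag{2.3}$$

If $N(T)\le\eta$, then $T-N(T)\ge T-\eta$. Otherwise all the trials counted by $Z$ have taken place, and $T-N(T)\ge Z$. In either case $T-N(T)\ge\min(Z,T)-\eta$.

Finally, given $\Lambda$, the variable $Z$ dominates a Poisson variable with mean $\min(\Lambda,T)$, whose standard deviation is at most $T^{1/2}$. Hence $E\min(Z,T)\ge E\min(\Lambda,T)-T^{1/2}$. ∎

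**2.3. Brownian local time.** For $\nu>0$, let $X_t=B_t-\nu t$, and let $\ell(x)$ be its total occupation density at $x$. Define

$$\zeta(G)=\int\ell(x)\,G(dx),\qquad F_\nu(G,T)=E\min\{\zeta(G),T\}.$$

We use standard facts about local time, for which see Itô and McKean (1965). The function $\ell$ is continuous and vanishes for large $x$. A level $x\ge0$ is reached with probability $e^{-2\nu x}$, and $E\ell(x)=\nu^{-1}e^{-2\nu x}$.

Let $\mu=2p_1-1\in(0,1)$ and choose $\nu$ so that $\tanh\nu=\mu$. Observed at successive distinct integers, $X$ moves down with probability $p_1$, so it reproduces the walk $\{y_n\}$. The local time gained at the current integer during one step is exponential with mean $\mu/\nu$, independently of the direction of the step. It follows that, exactly in distribution,

$$\Lambda=(\nu/\mu)\,\zeta(G),\qquad\nu/\mu\ge1.\tag{2.4}$$

Write $f(\xi)=F_\xi(G_1,1)$, so that $\kappa_a=\sup\xi f(\xi)$. This is positive. It is finite because $f(\xi)\le1$ and $\xi f(\xi)\le\int e^{-2\xi x}G_1(dx)$. With $b=1/(1+a)$ and $R=(T/c)^{1-b}$, Brownian scaling gives

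$$F_{\xi/R}(G_c,T)=Tf(\xi),\qquad T/R=c^{1-b}T^b.\tag{2.5}$$

## 3. Comparison of policies

**3.1. Laplace transforms.** A function of $\lambda>0$ is *completely monotone* (c.m.) if it is the Laplace transform of a non-negative measure on $[0,\infty)$. Products and convergent non-negative mixtures of c.m. functions are c.m. (Feller (1971), Chapter XIII).

Fix $\nu$ and put $U=Ee^{-\lambda\zeta(G)}$. Then

$$\int_0^\infty e^{-\lambda T}F_\nu(G,T)\,dT=(1-U)/\lambda^2.\tag{3.1}$$

Since $F_\nu$ is continuous in $T$, we can compare two measures at every horizon by showing that the difference of these transforms is c.m.

Suppose that $G$ has at most polynomial growth. Let $v(x)=e^{-\nu x}E_xe^{-\lambda\zeta(G)}$, where $E_x$ refers to the process started at $x$. The Feynman–Kac equation is

$$v''=\nu^2v+2\lambda vG,\tag{3.2}$$

in the sense of distributions. The function $v$ is convex with $0<v\le e^{-\nu x}$, so $v'\to0$ at infinity.

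For $0\le x<y$, the strong Markov property shows that $v(x)$ and $v(y)/v(x)$ are Laplace transforms of measures of total mass at most 1. The ratio depends only on the part of $G$ in $(x,\infty)$.

Define $h(x)=-v'(x-)/v(x)$. An atom of mass $\omega$ at $x$ contributes $2\lambda\omega$ to $h(x)$. For $x\le0$ we have $E_xe^{-\lambda\zeta}=1-e^{2\nu x}(1-U)$, and therefore

$$U=v(0)=\frac{2\nu}{\nu+h(0)}.\tag{3.3}$$

Suppose that $G$ has mass $w$ at $x$ and none in $(x,s)$. Put $D=s-x$, $\alpha=\cosh\nu D$ and $\beta=\nu^{-1}\sinh\nu D$. Solving (3.2) on this interval, we obtain

$$h(x)=2\lambda w+\frac{\alpha h(s)+\nu^2\beta}{\alpha+\beta h(s)},\qquad\theta:=\frac{v(s)}{v(x)}=\frac1{\alpha+\beta h(s)}.\tag{3.4}$$

The partial derivatives of $h(x)$ with respect to $h(s)$ and $D$ are $\theta^2$ and $\{\nu^2-h(s)^2\}\theta^2$, respectively.

Let $U_0$, $v_0$ and $h_0$ refer to $G_c$. On $(0,\infty)$,

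$$h_0'=h_0^2-\nu^2-2\lambda g.\tag{3.5}$$

Also, $(v_0')^2-(\nu^2+2\lambda g)v_0^2$ has derivative $-2\lambda g'v_0^2$ and vanishes at infinity. Hence, for $s>0$,

$$\frac{h_0(s)^2}{\lambda}=\frac{\nu^2}\lambda+2g(s)+2\int_s^\infty\Big\{\frac{v_0(y)}{v_0(s)}\Big\}^2g'(y)\,dy.\tag{3.6}$$

This is c.m., because $g'\ge0$.

**3.2. Two comparisons.** The first will be applied to policy (A).

LEMMA 3. *Let $G$ be obtained from $G_c$ by moving the mass at each $x$ to $\lceil x\rceil$. Then $F_\nu(G,T)\le F_\nu(G_c,T)$ for all $\nu,T>0$.*

*Proof.* By (3.2), the derivative of $v'v_0-vv_0'$ is $2\lambda vv_0(G-G_c)$. This Wronskian vanishes at infinity, and by (3.3) it equals $2\nu(U-U_0)$ at $0-$. Thus

$$\frac{U-U_0}{\lambda^2}=\frac1\nu\int v(x)v_0(x)\,\frac{1-\chi_x}{\lambda}\,G_c(dx),\qquad\chi_x=\frac{v(\lceil x\rceil)\,v_0(\lceil x\rceil)}{v(x)\,v_0(x)}.$$

Since $\chi_x$ is the transform of a measure of mass at most 1, $(1-\chi_x)/\lambda$ is c.m. The result follows from (3.1). ∎

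The second comparison is the main step of the argument.

LEMMA 4. *Let $0<a\le1$, and let $G$ be any locally finite measure on $[0,\infty)$ with $K_G\ge K_c$ on $[0,\infty)$. Then $F_\nu(G,T)\ge F_\nu(G_c,T)$ for all $\nu,T>0$.*

*Proof.* By adding an arbitrarily small atom at 0, we may assume that $K_G>K_c$ on $(0,\infty)$.

We may also assume that $G$ consists of masses $w_n$ at the points $x_n=n\varepsilon$. To see this, replace the convex function $K_G$ by its linear interpolant on this lattice, which can only increase it. The effect on $\zeta$ is to replace $\ell$ by its linear interpolant, so $\zeta$ converges almost surely to its original value as $\varepsilon\to0$.

We now transform $G_c$ continuously into $G$. For $n\ge0$ and $0\le w\le w_n$, let $G_{n,w}$ be the measure whose $K$-function is

$$\max\Big\{K_c(x),\ \sum_{i<n}w_i(x-x_i)^++w(x-x_n)^+\Big\}.$$

Then $G_{0,0}=G_c$ and $G_{n,w_n}=G_{n+1,0}$.

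The second expression in the maximum equals $K_G$ on $[0,x_n]$ and is linear afterwards. Except when $n=w=0$, it therefore crosses $K_c$ at a single positive point $s$, and $s>x_n$. Thus $G_{n,w}$ agrees with $G$ below $x_n$ and has mass $w$ at $x_n$. It has no mass in $(x_n,s)$, has an atom

$$\omega=K_c'(s)-\sum_{i<n}w_i-w>0$$

at $s$, and agrees with $G_c$ beyond $s$. Writing $D=s-x_n$ and differentiating the equation for the crossing point, we find

$$\frac{ds}{dw}=\frac D\omega,\qquad\frac{d\omega}{ds}=g(s)-\frac\omega D.\tag{3.7}$$

Let $U$, $v$ and $h$ now refer to $G_{n,w}$. Put $z=2\lambda\omega$ and $H=h_0(s)$, so that $h(s)=H+z$. Equations (3.4), (3.5) and (3.7) give

$$\begin{aligned}\frac{dh(x_n)}{dw}&=2\lambda+\frac D\omega\,\theta^2\Big[\{\nu^2-(H+z)^2\}+\{H^2-\nu^2-2\lambda g(s)\}+2\lambda\Big\{g(s)-\frac\omega D\Big\}\Big]\\&=2\lambda J,\end{aligned}$$

where

$$J=1-\theta^2-D\theta^2(2H+z).$$

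Let $Q=\alpha+\beta z$, so that $\theta=1/(Q+\beta H)$. We have the identities

$$\theta^2(Q+2\beta H)=\frac{1-\beta^2H^2\theta^2}{Q},\qquad\frac1Q=\frac1\alpha-\frac{\beta z}{\alpha Q}.$$

Substituting these into $J$ yields

$$J=\Big(1-\frac D{\alpha\beta}\Big)+\Big(\frac{D\alpha}\beta-1\Big)\theta^2+\frac{Dz}{\alpha Q}+\frac{D\beta H^2\theta^2}{Q}.\tag{3.8}$$

The two constants in parentheses are non-negative, since $\tanh u\le u\le\sinh u$ for $u\ge0$. The functions $1/\lambda$, $\theta$ and $1/Q$ are c.m., and $z/\lambda$ is a positive constant. By (3.6), $H^2/\lambda$ is c.m. Hence every term of (3.8) is c.m. after division by $\lambda$.

The masses below $x_n$ do not depend on $w$. Repeated use of (3.4) shows that the derivative of $h(0)$ with respect to $h(x_n)$ is $v(x_n)^2/v(0)^2$. From (3.3), we conclude that

$$-\frac1{\lambda^2}\frac{dU}{dw}=\frac{v(x_n)^2}{\nu}\cdot\frac J\lambda,$$

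which is c.m.

Now integrate over $w$ and sum over the successive stages. There is no difficulty at $n=w=0$: the total mass displaced tends to zero with $w$, and $E\ell(x)\le1/\nu$, so $U$ is continuous there. By (3.1), we obtain $F_\nu(G_{n,0},T)\ge F_\nu(G_c,T)$ for every $n$.

Finally, $\zeta(G_{n,0})=\zeta(G)$ unless $X$ reaches $x_n$. This has probability $e^{-2\nu x_n}$, which tends to zero. ∎

Suppose only that $K_G(x)\ge K_c(x)$ for all large $x$. The hypothesis of Lemma 4 can then be restored by adding a suitable mass $k$ at 0. Since $E\ell(0)=1/\nu$, we have

$$F_\nu(G,T)\ge F_\nu(G_c,T)-k/\nu\qquad\text{for all }\nu,T>0.\tag{3.9}$$

## 4. Minimax policies

**4.1. Proof of Theorem 2.** Consider policy (A) first. When $p_1\le\frac12$, Wald's identity gives $2L=Ey(T)$, where $y(T)$ is the depth after $T$ trials. Let $\Psi(y)=c\{(y-1)^+\}^{1/a}$. This increases only on a move from a depth $i\ge1$ to $i+1$. The increase is $w_i$, and the move has probability at most $1/(1+w_i)$. Hence $E\Psi(y(T))\le T$, and Jensen's inequality gives

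$$2M^-(T)\le1+(T/c)^a.$$

When $\frac12<p_1<1$, we apply Lemma 2, (2.4), Lemma 3 and (2.5) in turn:

$$2L\le\mu E\min\{(\nu/\mu)\zeta(G),T\}\le\nu F_\nu(G,T)\le\nu F_\nu(G_c,T)\le\kappa_ac^{1-b}T^b.$$

There is no loss when $p_1=1$. Setting $c=A^{-1/a}$, we have $c^{1-b}=A^{-b}$, and both upper bounds follow.

Now take any stationary policy with $\limsup2M^-(T)/T^a\le A$, and let $c<A^{-1/a}$. Since $2L(0,T)=EN(T)$, Lemma 1 shows that (3.9) applies. Fix $\xi>0$ and choose $p_1$ so that $\nu=\xi/R$. Lemma 2, together with (2.4), (2.5) and (3.9), gives

$$2M^+(T)\ge\mu Tf(\xi)-k-\mu T^{1/2}-2/\mu,\qquad\mu=\tanh(\xi/R).\tag{4.1}$$

The first term is asymptotic to $\xi f(\xi)c^{1-b}T^b$. The others are $o(T^b)$, because $R$ is of order $T^{1-b}$ and $b>\frac12$. It remains to take the supremum over $\xi$ and let $c\uparrow A^{-1/a}$. ∎

**4.2. Proof of Theorem 1.** When $a=\gamma$, we have $b=\gamma$. If $\limsup2M(T)/T^\gamma\le A$, Theorem 2 shows that $A\ge\kappa A^{-\gamma}$, which means $A\ge\kappa^\gamma$. For $A=\kappa^\gamma$ we have $c=A^{-1/\gamma}=1/\kappa$ and $\kappa A^{-\gamma}=A$, so the upper bound also follows. ∎

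We next bound the constant. Let $\zeta=\zeta(G_1)$, with $a=\gamma$ and $\nu=1$. By (2.5),

$$\kappa=\sup_{t>0}t^{-\gamma}E\min(\zeta,t).$$

The Green function of $X$ is $e^{-2(y-x)^+}$, and Kac's moment formula gives

$$E\zeta=2^{-1-\gamma}\Gamma(2+\gamma)\approx0.4721,\qquad E\zeta^2=2^{-1-2\gamma}\Gamma(3+2\gamma)\approx1.7265.$$

We have

$$\zeta-\zeta^2/(4t)\le\min(\zeta,t)\le\zeta^{1-\gamma}t^\gamma.$$

Taking $t=2.4$ on the left and using Jensen's inequality on the right, we find $0.169<\kappa<0.751$. This gives the range stated after Theorem 1.

**4.3. Exceptional horizons.** Theorem 1 leaves open the possibility of good performance along a sparse sequence of horizons. For an a.o. policy, even this cannot reach the unrestricted order.

COROLLARY. *If $p_2=\frac12$, every a.o. stationary policy has $M(T)/T^{1/2}\to\infty$.*

*Proof.* When $p_1=0$, asymptotic optimality implies that $EN(T)=o(T)$. Taking $T$ to be an arbitrarily large multiple of $n$ in (2.1) shows that $K_G(n)/n^2\to\infty$. Thus (3.9) and (4.1) hold with $a=1$ and any $c>0$. With $\xi=1$, we obtain

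$$\liminf 2M^+(T)/T^{1/2}\ge c^{1/2}f(1)-2c^{-1/2}.$$

Now let $c\to\infty$. ∎

## 5. Two extensions

**5.1. Other values of the known probability.** For general $p_2$, the natural score is $x=r_1-n_1p_2$. If $p_2$ is irrational, this determines both $r_1$ and $n_1$, so it is no longer a restriction of memory by itself. We consider *monotone* stationary policies, which use $p_1$ with a probability $\phi(x)$ that is non-decreasing in $x$.

THEOREM 3. *Let $0<p_2<1$. The minimum of $\limsup M(T)/T^\gamma$ over monotone stationary policies is*

$$\kappa^\gamma\,p_2^{\gamma}\,(1-p_2)^{1-\gamma}.$$

*Proof.* Let $\sigma^2=p_2(1-p_2)$ and define the depth by $y=-x/\sigma$. A failure increases it by $d=p_2/\sigma$. As before, we may assume that $\phi>0$. Put $w(y)=1/\phi(-\sigma y)-1$ for $y\ge0$ and $w(y)=0$ for $y<0$, and let $G$ have the non-decreasing density $w$. We take $a=b=\gamma$ throughout.

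The proof of Lemma 2 did not use the value of $p_2$. The lemma therefore holds with

$$\Lambda=\int_0^\infty w(Y_t)\,dt,$$

where $Y$ is the depth walk run with standard exponential holding times. Write $p_1=p_2+\sigma\xi/R$, with $R$ as in (2.5). If $T\to\infty$ and $\xi\to\xi_0\in(0,\infty)$, the invariance principle shows that $R^{-1}Y_{R^2t}$ converges weakly to $B_t-\xi_0t$.

*Lower bound.* Suppose that $\limsup M(T)/T^\gamma\le\sigma(d/c_0)^\gamma$ for some $c_0>0$. Since $L(0,T)=\sigma d\,EN(T)$, Lemma 1 applies to the sequence $w_i=w(id)$, with $A=d^{\gamma-1}c_0^{-\gamma}$. By monotonicity,

$$K_G((n+1)d)\ge d^2\sum_{i<n}(n-i)\,w(id).$$

Together these give $\liminf K_G(x)/K_1(x)\ge d^{-\gamma}A^{-1/\gamma}=c_0$. Hence (3.9) holds for every $c<c_0$.

Fix $\xi,\varepsilon>0$ and let $\nu=\xi/R$. Choose $t_0$ so that, with probability at least $1-\varepsilon$, $X_t<0$ for all $t>t_0R^2$. For large $T$, Skorokhod's representation provides a coupling in which, with probability at least $1-\varepsilon$, $Y_t\ge X_t-\varepsilon R$ for all $t\le t_0R^2$. On the intersection of these events,

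$$\Lambda\ge\int_0^\infty w(X_t-\varepsilon R)\,dt.$$

The strong Markov property, applied when $X$ reaches $\varepsilon R$, now gives

$$E\min(\Lambda,T)\ge e^{-2\varepsilon\xi}F_\nu(G,T)-2\varepsilon T.$$

Apply Lemma 2, (3.9) and (2.5). Then let $\varepsilon\to0$, take the supremum over $\xi$, and let $c\uparrow c_0$. The result is

$$\liminf M(T)/T^\gamma\ge\sigma\kappa c_0^{1-\gamma}.$$

Thus $(d/c_0)^\gamma\ge\kappa c_0^{1-\gamma}$, so that $c_0\le d^\gamma/\kappa$. At $c_0=d^\gamma/\kappa$, both $\sigma(d/c_0)^\gamma$ and $\sigma\kappa c_0^{1-\gamma}$ equal the constant in the theorem. This proves the lower bound.

*Upper bound.* Take $c=d^\gamma/\kappa$ and $w(y)=(c/\gamma)y^\gamma$ for $y\ge0$, with $\phi=1$ at positive scores. Then $G=G_c$.

For $p_1\le p_2$, use $\Psi(y)=c\{(y-d)^+\}^{1/\gamma}$. A trial with $p_1$ at depth $y$ increases $\Psi$ by at most $d\,w(y)$, so $E\Psi(y(T))\le dT$. Hence

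$$L=\sigma Ey(T)\le\sigma d+\sigma(d/c)^\gamma T^\gamma.$$

For $p_1>p_2$, Lemma 2 gives

$$L/T^\gamma\le\sigma c^{1-\gamma}\,\xi E\min(\Lambda/T,1).\tag{5.1}$$

It suffices to consider sequences $T\to\infty$ along which $\xi$ has a limit in $[0,\infty]$. If $\xi\to0$, the right side vanishes in the limit.

If $\xi\to\infty$, we use Hoeffding's inequality in the form

$$P(S_n\le-u)\le\exp(-2n\delta^2-2u^2/n),\qquad u\ge0.$$

It shows that $E\Lambda=O\big(\sum_n n^{\gamma/2}e^{-2n\delta^2}\big)=O(\delta^{-2-\gamma})$. The right side of (5.1) is then $O(\xi^{-1-\gamma})$, which again tends to zero.

Finally, suppose that $\xi\to\xi_0\in(0,\infty)$. Then

$$\Lambda/T=\gamma^{-1}\int_0^\infty\{(R^{-1}Y_{R^2t})^+\}^\gamma\,dt.$$

By (2.3), the last $t$ at which the integrand is positive is bounded in probability. Weak convergence therefore gives $E\min(\Lambda/T,1)\to f(\xi_0)$. In all three cases, the upper limit in (5.1) is at most $\sigma\kappa c^{1-\gamma}$. ∎

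The constant in Theorem 3 is not symmetric about $\frac12$. It is largest when $p_2=\gamma$.

**5.2. One more bit of memory.** We return to $p_2=\frac12$. The excess loss arises because a delay is repeated on every return to the same score. A single bit is enough to remove most of these repetitions. We combine it with the familiar device of doubling.

*Policy* (B). Call the depths $2^k$, $k\ge0$, *checkpoints*. Store the parity of $k$ for the last checkpoint at which $p_1$ was used, taking it to be even initially. At depth $2^k$, if the stored parity differs from that of $k$, use $p_1$ with probability $4^{-k}$. In every other state, use $p_1$.

THEOREM 4. *If $p_2=\frac12$, policy* (B) *has $M(T)\le\frac32T^{1/2}$ for every $T\ge1$.*

*Proof.* Suppose that $p_1\le\frac12$. For $k\ge1$, the first visit to $2^k$ always finds the wrong parity. Hence, for every $k\ge0$, $P\{y(T)>2^k\}\le T4^{-k}$. If $m$ is the least integer with $2^m\ge T^{1/2}$, then

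$$2L=Ey(T)\le1+\sum_{k\ge0}2^k\min(1,T4^{-k})\le2^m+2T2^{-m}\le3T^{1/2}.$$

There is no loss when $p_1=1$, so suppose that $\frac12<p_1<1$. Let $D_k$ count the passages from depth $u=2^{k-1}$ to depth $2u$, for $k\ge1$. The gambler's ruin formula gives

$$ED_k=\frac{e^{-4\nu u}}{1-e^{-2\nu u}}\le\frac{e^{-2\nu u}}{2\nu u}.$$

A delay at $2^k$ occurs only on arrival from a neighbouring checkpoint. There are $D_k+D_{k+1}$ such arrivals, each delay has mean less than $4^k$, and there is no delay at depth 1. Thus

$$E\{T-N(T)\}\le\frac54\sum_{k\ge1}4^kED_k\le\frac5{2\nu}\sum_{u=1,2,4,\dots}ue^{-2\nu u}\le\frac5{2\nu^2}.$$

The last step uses $ue^{-2\nu u}\le2\int_{u/2}^ue^{-2\nu x}dx$. Since $\mu\le\nu$, we conclude that

$$2L\le\mu\min\{T,\ 5/(2\mu^2)\}\le(5T/2)^{1/2}.\qquad∎$$

## 6. General remarks

Bather's construction of stationary policies produces sequences which are non-decreasing and equal to 1 at positive scores. He justified the second property by admissibility, but gave no precise justification for the first. Policy (A) has both. Theorems 1 and 2 therefore show that, for $p_2=\frac12$, nothing is lost asymptotically by imposing them.

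The rate of decrease of $\phi_{-i}$ matters a great deal. In Bather's randomised examples it is geometric. The argument of Section 4.1, with an exponential function $\Psi$, then gives $M^-(T)=O(\log T)$. Theorem 2 implies that $M^+(T)/T^b\to\infty$ for every $b<1$. By contrast, the policy of Theorem 1 has $\phi_{-i}$ of order $i^{-\gamma}$. In terms of randomised allocation, it requires perturbations with infinite mean.

The lower bounds are asymptotic, and they do not rank policies over a few hundred trials. We have no closed form for $\kappa$. It also remains open whether monotonicity can be dropped from Theorem 3 for rational values of $p_2$ other than $\frac12$.
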